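\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Diag}{\operatorname{\mathbf{Diag}}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bbeta}{\boldsymbol{\beta}}

\title{Ridge Rerandomization One Component at a Time:\\ A Short Proof of Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge rerandomization rejects a treatment assignment when a regularized Mahalanobis distance between the treated and control covariate means is too large. Branson and Shao showed that, under a Normal model, this design leaves the principal component mean differences uncorrelated, strictly reduces the variance of each, and thereby improves the treatment effect estimator. Their proof combines two symmetry arguments with an imported inequality for Gaussian integrals over balls. We obtain the whole result from one observation: when all other components are held fixed, acceptance just discards the large values of the square of the remaining one. The proof evaluates no integral, takes no derivative, and cites no inequality. Adding one integration by parts gives a formula for the variance reduction factors, which shows that they are ordered as Branson and Shao conjectured.
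\end{abstract}

\section{Introduction}

A randomized experiment is run with a single assignment, and by chance that assignment may give the treatment and control groups quite different covariates. Rerandomization guards against this by drawing assignments until one passes a balance test. \citet{MR} developed the theory for a test based on the Mahalanobis distance, and \citet{LDR} supplied the asymptotics. Other quadratic forms were then proposed. \citet{BS} added a ridge term to cope with collinearity, \citet{ZYR} kept only the leading principal components, and \citet{Lu} and \citet{SB} studied general quadratic forms.

The main result of \citet{BS} is that ridge rerandomization improves on complete randomization. It consists of a formula for the covariance of the covariate mean differences (their Theorem 4.2), the fact that the factors $d_{k,\lambda}$ in that formula lie strictly between $0$ and $1$, and the resulting variance reduction for each covariate and for the treatment effect estimator (their Corollary 4.1 and Theorem 4.3). The improvement rests on the bound $d_{k,\lambda}<1$. For this they refer to \citet{PT}, who study how the Gaussian measure of a ball varies with the variances of the coordinates.

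Here we prove all of these statements by conditioning on all principal components but one. What remains is a single Normal variable restricted to a symmetric interval. Its mean is zero, which gives the covariance formula, and its second moment is less than one, which gives the variance reduction.

Section~\ref{s:notation} fixes notation, and Section~\ref{s:review} recalls the design and the existing proof. Section~\ref{s:main} states the results and relates the argument to earlier ones. Section~\ref{s:discussion} concludes. Complete proofs are in the Appendix.

\section{Notation}\label{s:notation}

There are $N$ units, whose $K$ covariates form the rows $\bx_{i\bullet}$ of a matrix $\bx$. Complete randomization sends $N_T$ units to treatment ($W_i=1$) and the other $N_C$ to control ($W_i=0$). A bar with subscript $T$ or $C$ denotes an average over the corresponding group. All probabilities are conditional on $\bx$, which we suppress.

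Write $\bD=\bar{\bx}_T-\bar{\bx}_C$ and $\bS=\Cov(\bD)$. As in \citet{BS}, $\bS$ is positive definite, so
\[
\bS=\bG\bL\bG^\top,\qquad \bL=\Diag(\lambda_k),\qquad \lambda_1\ge\dots\ge\lambda_K>0,
\]
with $\bG$ orthogonal. Here $\Diag(c_k)$ is the diagonal matrix with entries $c_1,\dots,c_K$. The standardized principal component mean differences are the entries of
\[
\bZ=\bL^{-1/2}\bG^\top\bD,
\]
and $\bZ_{-k}$ denotes $\bZ$ without its $k$-th entry.

\section{Review of Ridge Rerandomization}\label{s:review}

Unit $i$ has fixed potential outcomes $Y_i(1)$ and $Y_i(0)$. The average treatment effect $\tau=N^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$ is estimated by the difference in observed means, $\hat\tau=\bar y_T-\bar y_C$. Given $\lambda\ge0$ and a threshold $a_\lambda>0$, ridge rerandomization is complete randomization conditioned on the event
\[
A=\{M_\lambda\le a_\lambda\},\qquad\text{where}\quad M_\lambda=\bD^\top(\bS+\lambda\bI_K)^{-1}\bD .
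\]
The choice $\lambda=0$ is the design of \citet{MR}. Their argument for unbiasedness applies for every $\lambda$: if $N_T=N_C$, exchanging the groups preserves $A$, so each unit is still treated with probability $1/2$.

The variance results of both papers take as a hypothesis the large-sample model
\begin{equation}\label{e:normal}
\bD\sim\mathcal N(0,\bS),
\end{equation}
and we do the same.\footnote{\citet{BS} formally allow $a_\lambda=0$, for which $A$ has probability zero under \eqref{e:normal}. If this is read as setting $\bD=0$, then \eqref{e:cov} and Theorem~\ref{t:tau} below hold trivially with $d_{k,\lambda}=0$.} Under this model, \citet{BS} first derive the law of $M_\lambda$. They then reverse the sign of the whole vector to find its conditional mean, and the sign of one coordinate to find the conditional covariances. Finally they bound the conditional variances by an inequality of \citet[Proposition 2.1]{PT}. That inequality is proved by rescaling the domain to show that the Gaussian measure of a ball decreases in each variance, and then differentiating under the integral sign to express the derivative through a second moment. It is stated there in non-strict form (Equation (2.9) of the arXiv version), while the conclusions about rerandomization need the strict form.

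\section{Ridge Rerandomization One Component at a Time}\label{s:main}

Put $w_k=\lambda_k/(\lambda_k+\lambda)>0$. Since $(\bS+\lambda\bI_K)^{-1}=\bG(\bL+\lambda\bI_K)^{-1}\bG^\top$ and $\bD=\bG\bL^{1/2}\bZ$, we have $M_\lambda=\sum_j w_jZ_j^2$. Hence, for each $k$,
\begin{equation}\label{e:slice}
A=\{Z_k^2\le T_k\},\qquad\text{where}\quad T_k=\frac1{w_k}\Big(a_\lambda-\sum_{j\ne k}w_jZ_j^2\Big).
\end{equation}
Under \eqref{e:normal} the $Z_j$ are independent standard Normal variables. Acceptance therefore caps $Z_k^2$ at a level that is independent of $Z_k$. All of the results below come from this description.

\subsection{Properties of Ridge Rerandomization}

We begin with Theorem 4.2 of \citet{BS}, together with the strict bounds on its factors. Their additional hypothesis $N_T=N_C$ is not needed once \eqref{e:normal} is assumed.

\begin{theorem}[Covariance structure]\label{t:cov}
Let $\lambda\ge0$ and $a_\lambda>0$. Under \eqref{e:normal},
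\begin{equation}\label{e:cov}
\Cov(\bD\mid A)=\bG\Diag(\lambda_k\,d_{k,\lambda})\bG^\top,
\end{equation}
where, for every $k$,
\[
d_{k,\lambda}=\E\Big[Z_k^2\ \Big|\ \sum_{j=1}^K\frac{\lambda_j}{\lambda_j+\lambda}Z_j^2\le a_\lambda\Big]\in(0,1).
\]
\end{theorem}

\noindent
The proof is in Section~\ref{p:cov}. It follows that every linear combination of the covariates becomes better balanced.

\begin{corollary}[Variance reduction for the covariates]\label{c:cov}
In the setting of Theorem~\ref{t:cov}, every nonzero $\bb\in\mathbb R^K$ satisfies
\[
0<\Var(\bb^\top\bD\mid A)<\Var(\bb^\top\bD).
\]
In particular, the variance of the $k$-th covariate mean difference is multiplied by $v_{k,\lambda}=(\bG\Diag(\lambda_jd_{j,\lambda})\bG^\top)_{kk}/\bS_{kk}\in(0,1)$.
\end{corollary}

\noindent
See Section~\ref{p:cor} for the proof. Turning to the outcomes, suppose that the treatment effect is additive. Regressing the $Y_i(0)$ on the covariates gives
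\[
Y_i(W_i)=\beta_0+\bx_{i\bullet}\bbeta+\tau W_i+\epsilon_i
\]
with fixed residuals $\epsilon_i$. The next statement is Theorem 4.3 of \citet{BS}.

\begin{theorem}[Variance reduction for the estimator]\label{t:tau}
In the setting of Theorem~\ref{t:cov}, suppose that the treatment effect is additive and that $\bar\epsilon_T-\bar\epsilon_C$ is independent of $\bD$. Then
\begin{equation}\label{e:tau}
\Var(\hat\tau)-\Var(\hat\tau\mid A)=\bbeta^\top\bG\Diag\big(\lambda_k(1-d_{k,\lambda})\big)\bG^\top\bbeta\ \ge\ 0,
\end{equation}
and the difference is zero if and only if $\bbeta=0$.
\end{theorem}

\noindent
The proof, in Section~\ref{p:tau}, completes the main result.

\subsection{Ordering of the Variance Reduction Factors}

Ridge rerandomization is meant to favor the leading principal components, and \citet[Section 4.1]{BS} conjecture that $d_{k,\lambda}$ is nondecreasing in $k$. This is not needed above, but it also follows quickly from \eqref{e:slice}. The ordering is recorded as a fact in the review section of \citet[Section 3.2]{SB}, so we claim no priority for the statement.

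\begin{theorem}[Formula and ordering]\label{t:order}
In the setting of Theorem~\ref{t:cov}, let $U\sim\chi^2_2$ be independent of $\bD$. Then
\begin{equation}\label{e:formula}
d_{k,\lambda}
=\E\Big[1-\exp\Big(-\frac{a_\lambda-M_\lambda}{2w_k}\Big)\ \Big|\ A\Big]
=\frac{\Prob(M_\lambda+w_kU\le a_\lambda)}{\Prob(M_\lambda\le a_\lambda)} .
\end{equation}
Consequently $d_{1,\lambda}\le\dots\le d_{K,\lambda}$, and $d_{k,\lambda}<d_{\ell,\lambda}$ exactly when $\lambda>0$ and $\lambda_k>\lambda_\ell$.
\end{theorem}

\noindent
The proof is in Section~\ref{p:order}. For $\lambda=0$ and threshold $a$, all the weights equal $1$, and \eqref{e:formula} becomes the constant
\[
v_a=\Prob(\chi^2_{K+2}\le a)/\Prob(\chi^2_K\le a)
\]
of \citet{Tallis} and \citet{MR}. Subtracting this case of \eqref{e:tau} from the general one recovers Corollary 4.2 of \citet{BS}: under the hypotheses of Theorem~\ref{t:tau},
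\[
\Var(\hat\tau\mid M_0\le a)-\Var(\hat\tau\mid A)=\bbeta^\top\bG\Diag\big(\lambda_k(v_a-d_{k,\lambda})\big)\bG^\top\bbeta .
\]

\subsection{Connections to Other Proofs}

Several ingredients are standard. Principal component coordinates are used by \citet{BS}. That symmetry makes the off-diagonal covariances vanish is in \citet{MR} and in \citet[Section 3]{PTF}. The passage from $\bD$ to $\hat\tau$ is also due to \citet{MR}. The fact that capping a variable lowers its mean is the simplest case of Chebyshev's association inequality, and we verify it in one sentence.

The simplification is that the step which gives the diagonal form now gives the strict bound as well, so the separate analysis of $K$-dimensional Gaussian integrals disappears. The direction of the conditioning matters. In their work on finer inequalities, \citet[Section 4]{PT} and \citet{MO} fix $Z_k$ and integrate out $\bZ_{-k}$, which brings in the distribution function of a weighted sum of chi-squared variables. Fixing $\bZ_{-k}$ leaves only an interval. The non-strict bound $d_{k,\lambda}\le1$ appears for general quadratic forms in \citet[Theorem 1]{SB}. It can also be deduced from the Gaussian correlation inequality, or from its earlier case for a slab \citep{Sidak}, but these are much stronger tools than the problem requires.

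The integral used for Theorem~\ref{t:order} is the familiar one for the variance of a truncated Normal variable. The second expression in \eqref{e:formula} reflects the classical fact that size-biasing a chi-squared variable adds two degrees of freedom. Other expressions for moments under ellipsoidal truncation are given by \citet{PTF} and \citet{AB}.

\section{Discussion and Conclusion}\label{s:discussion}

Ridge rerandomization reduces variance because, from the viewpoint of any one principal component, it rejects the values whose magnitude exceeds an independent cutoff. The form of the Normal density plays no part in this. The proofs of Theorem~\ref{t:cov}, Corollary~\ref{c:cov} and Theorem~\ref{t:tau} apply whenever the $Z_k$ are independent and have symmetric, everywhere positive densities. Only Theorem~\ref{t:order} uses more.

Independence, however, is used in an essential way. Like the results of \citet{BS}, ours concern the model \eqref{e:normal}, and they do not assert variance reduction for the exact randomization distribution in a small experiment.

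\section{Appendix}

\subsection{Proof of Theorem~\ref{t:cov}}\label{p:cov}

For any constant $t>0$,
\begin{equation}\label{e:one}
\E[Z_k\mid Z_k^2\le t]=0\qquad\text{and}\qquad 0<\E[Z_k^2\mid Z_k^2\le t]<1 .
\end{equation}
The equality holds by symmetry, and the lower bound holds because $Z_k\neq0$ almost surely. For the upper bound, $1=\E[Z_k^2]$ is an average, with positive weights, of $\E[Z_k^2\mid Z_k^2\le t]\le t$ and $\E[Z_k^2\mid Z_k^2>t]>t$, so it strictly exceeds the first.

Now condition on $\bZ_{-k}$. This leaves the law of $Z_k$ unchanged and makes $T_k$ a constant, which is almost surely positive on $A$. So \eqref{e:slice} and \eqref{e:one} give
\[
\E[Z_k\mid \bZ_{-k},A]=0\qquad\text{and}\qquad 0<\E[Z_k^2\mid \bZ_{-k},A]<1 .
\]
Averaging over $\bZ_{-k}$ given $A$, the equality yields $\E[Z_k\mid A]=0$ and, after multiplication by $Z_\ell$, $\E[Z_kZ_\ell\mid A]=0$ for $\ell\ne k$. The inequalities yield $0<d_{k,\lambda}<1$. Thus $\Cov(\bZ\mid A)=\Diag(d_{k,\lambda})$, and \eqref{e:cov} follows from $\bD=\bG\bL^{1/2}\bZ$. \qed

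\subsection{Proof of Corollary~\ref{c:cov}}\label{p:cor}

Let $\mathbf c=\bG^\top\bb\ne0$. The two variances are $\sum_j\lambda_jd_{j,\lambda}c_j^2$ and $\sum_j\lambda_jc_j^2$, and each $d_{j,\lambda}$ lies in $(0,1)$. For the last claim, take $\bb$ to be the $k$-th coordinate vector. \qed

\subsection{Proof of Theorem~\ref{t:tau}}\label{p:tau}

We have $\hat\tau=\tau+\bbeta^\top\bD+(\bar\epsilon_T-\bar\epsilon_C)$. The event $A$ depends only on $\bD$, so conditioning on it changes neither the law of the last term nor its independence from $\bD$. Therefore
\[
\Var(\hat\tau)-\Var(\hat\tau\mid A)=\bbeta^\top\{\bS-\Cov(\bD\mid A)\}\bbeta .
\]
Substituting \eqref{e:cov} gives the formula in \eqref{e:tau}. The difference is zero if $\bbeta=0$, and positive otherwise by Corollary~\ref{c:cov}. \qed

\subsection{Proof of Theorem~\ref{t:order}}\label{p:order}

Let $\phi$ be the standard Normal density. Since $\phi'(z)=-z\phi(z)$, integration by parts gives, for $r>0$,
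\[
\int_{-r}^r z^2\phi(z)\,dz=\int_{-r}^r\{\phi(z)-\phi(r)\}\,dz=\int_{-r}^r\big(1-e^{-(r^2-z^2)/2}\big)\phi(z)\,dz .
\]
Apply this given $\bZ_{-k}$ and $A$, with $r^2=T_k$, and average to get
\[
d_{k,\lambda}=\E\big[1-e^{-(T_k-Z_k^2)/2}\ \big|\ A\big].
\]
As $T_k-Z_k^2=(a_\lambda-M_\lambda)/w_k$, this is the first equality in \eqref{e:formula}. The second follows by conditioning on $M_\lambda$, because $\Prob(U\le u)$ equals $1-e^{-u/2}$ for $u\ge0$ and zero otherwise.

Finally, $a_\lambda-M_\lambda$ is almost surely positive on $A$ and does not depend on $k$. The first expression in \eqref{e:formula} therefore shows that $d_{k,\lambda}<d_{\ell,\lambda}$ exactly when $w_k>w_\ell$, that is, when $\lambda>0$ and $\lambda_k>\lambda_\ell$. \qed

\end{document}
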